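# A short proof of asymptotic normality for a sub-model validation statistic in homoscedastic linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given for the main theorem of Min, Holzmann and Czado (2010), which concerns the normalized difference of the residual sums of squares of two nested linear models. A suitable choice of a nuisance parameter reduces the statistic to a single weighted sum of the errors, and one first-moment bound controls the remainder. Asymptotic unbiasedness follows for centered, uncorrelated, homoscedastic errors and non-random designs whose normalized Gram matrices have a positive definite limit. Asymptotic normality follows if, in addition, the errors are i.i.d., the Gram matrices converge at rate $o(n^{-1/2})$, and the design grows by the addition of rows. Neither moments beyond the second nor bounded covariates are needed. If all rows may change with the sample size, the original normality statement is shown to be false, and the cases in which it holds are characterized.

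*Key words:* Asymptotic normality, fixed design, linear regression, nested models, residual sum of squares

## 1. Introduction

A sub-model of a linear regression may be acceptable although the omitted coefficients are not exactly zero. To establish this from data, one needs the distribution of an estimated distance between the two models when the true distance is positive. Tests of this kind were developed by Holzmann et al. (2006) and by Min et al. (2010). The selection procedures of the latter paper rest on its Theorem 1, for which we give a simpler proof.

Consider the model

$$\mathbf Y=X\boldsymbol\beta+\boldsymbol\epsilon=X_1\boldsymbol\beta_1+X_2\boldsymbol\beta_2+\boldsymbol\epsilon, \tag{1}$$

where $X=[X_1,X_2]$, $X_1\in\mathbb R^{n\times p}$, $X_2\in\mathbb R^{n\times q}$, and $p$, $q$ and $\boldsymbol\beta$ are fixed. Write $P_W$ for the orthogonal projection onto the column space of a matrix $W$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. The distance from the sub-model $\boldsymbol\beta_2=\mathbf 0$ and its estimator are

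$$d_n(\boldsymbol\beta_2):=\frac1n\|(I_n-P_{X_1})X_2\boldsymbol\beta_2\|^2,\qquad R_n:=d_n(\hat{\boldsymbol\beta}_2),$$

where $\hat{\boldsymbol\beta}$ is the least squares (LS) estimator in (1). Since $(I_n-P_{X_1})X_2\hat{\boldsymbol\beta}_2=(I_n-P_{X_1})P_X\mathbf Y$ and $P_{X_1}P_X=P_{X_1}$, Pythagoras' theorem gives

$$nR_n=\|P_X\mathbf Y\|^2-\|P_{X_1}\mathbf Y\|^2=\mathbf Y'(P_X-P_{X_1})\mathbf Y. \tag{2}$$

The theorem in question says that $R_n$ is an asymptotically unbiased and asymptotically normal estimator of $\lim d_n(\boldsymbol\beta_2)$.

We know of two existing routes to this result. Min et al. (2010) expand (2) into a constant, a linear and a quadratic term in $\boldsymbol\epsilon$. They use a partitioned formula for $P_X-P_{X_1}$, the Lipschitz continuity of matrix inversion, the fourth-moment formula for the variance of a quadratic form, and Lyapunov's theorem. The weights in their linear term are regression residuals, which all change with $n$, and their bound on these weights does not suffice (see Section 3).

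The second route starts from the multivariate central limit theorem for $\hat{\boldsymbol\beta}$, which follows from Lindeberg's theorem and the Cramér–Wold device (Eicker, 1963; see Freedman, 2007, for a brief account). One then needs a convergence rate for a Schur complement, the delta method, and block inversion to identify the variance.

Our proof uses the fact that $R_n$ does not depend on $\boldsymbol\beta_1$. We choose $\boldsymbol\beta_1$ so that the mean of $\mathbf Y$ is asymptotically orthogonal to $X_1$. The sub-model term $\|P_{X_1}\mathbf Y\|^2$ in (2) is then negligible as a whole. The leading random term is a scalar sum whose weights form one fixed sequence, and its limit can be read off from its characteristic function. The only limit theorems used are Lévy's continuity theorem and Slutsky's lemma.

The individual ideas are classical. Orthogonalizing one block of regressors against another goes back to Frisch and Waugh (1933). A population version is used for nested regressions with random covariates in Section 4.1 of arXiv:2612.26897. Our choice of $\boldsymbol\beta_1$ amounts to centering at the pseudo-true parameter of the sub-model, as Vuong (1989) does for likelihood ratios. The limit theorem for weighted sums is associated with Hájek and Šidák (1967), and the observation that convergent mean squares force single weights to be negligible is familiar from Jennrich (1969) and Wu (1981). We prove the last two facts where they are needed. Our contribution is the resulting short treatment of $R_n$, together with the exact range of validity of the theorem.

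Section 2 states the results for a correct larger model and for a valid super-model. Section 3 treats designs whose rows change with $n$, and Section 4 concludes. The appendix collects the remaining assumptions and all proofs.

## 2. Asymptotic normality of the test statistics

### 2.1. Comparison with a correct larger model

**Assumption 1.** The design is non-random, and $G_n:=X'X/n$ satisfies $\delta_n:=\|G_n-G\|\to0$ for a symmetric positive definite matrix $G$. The errors are uncorrelated, with mean zero and common variance $\sigma^2<\infty$.

We consider only $n$ so large that $G_n$ is invertible. Partition $G$ into blocks $G_{ij}$ according to $[X_1,X_2]$, and put

$$A:=G_{22}-G_{21}G_{11}^{-1}G_{12},\qquad d(\boldsymbol\beta_2):=\boldsymbol\beta_2'A\boldsymbol\beta_2,$$

$$\boldsymbol\gamma:=\begin{pmatrix}-G_{11}^{-1}G_{12}\boldsymbol\beta_2\\ \boldsymbol\beta_2\end{pmatrix},\qquad \mathbf m=(m_1,\dots,m_n)':=X\boldsymbol\gamma .$$

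Multiplying out shows that

$$G\boldsymbol\gamma=\begin{pmatrix}\mathbf 0\\ A\boldsymbol\beta_2\end{pmatrix},\qquad \boldsymbol\gamma'G\boldsymbol\gamma=d(\boldsymbol\beta_2). \tag{3}$$

Both parts of the theorem come from the following estimate.

**Lemma 1.** *Under Assumption 1,*

$$E\Big|R_n-d(\boldsymbol\beta_2)-\frac2n\,\mathbf m'\boldsymbol\epsilon\Big|=O\Big(\delta_n+\frac1n\Big).$$

**Theorem 1.** *Let Assumption 1 hold in model (1).*

*(i) We have $E(R_n)\to d(\boldsymbol\beta_2)$.*

*(ii) If Assumptions 2–4 of the appendix also hold (i.i.d. errors, $\sqrt n\,\delta_n\to0$, and rows that do not depend on $n$), then*

$$\sqrt n\,\big(R_n-d(\boldsymbol\beta_2)\big)\xrightarrow{\mathcal L}N\big(0,4\sigma^2d(\boldsymbol\beta_2)\big). \tag{4}$$

Both proofs are in the appendix. Throughout, a point mass counts as a normal law with variance zero.

**Remark 1.**

(i) For (4), Min et al. (2010) also require $E|\epsilon_1|^{4+\delta}<\infty$ for some $\delta>0$, bounded entries of $X_2$, and $d(\boldsymbol\beta_2)>0$. None of these is needed here. The rate condition is the same as theirs.

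(ii) They do not specify whether earlier rows of $X$ stay fixed as $n$ grows. If the rows stay fixed, Theorem 1 contains their theorem in full. If not, part (i) is unaffected but (4) can fail. Theorem 3 below then covers every case in which (4) is true.

### 2.2. Comparison within a valid super-model

Min et al. (2010) state a companion result, their Theorem 2, and omit its proof. It follows by applying Lemma 1 twice. Let the true model be

$$\mathbf Y=Z\boldsymbol\beta+\boldsymbol\epsilon,\qquad Z=[X_1,X_2,X_3],\qquad \boldsymbol\beta=(\boldsymbol\beta_1',\boldsymbol\beta_2',\boldsymbol\beta_3')', \tag{5}$$

and keep the notation $X=[X_1,X_2]$. In this subsection $G$ is the limit of $Z'Z/n$, partitioned into $3\times3$ blocks. With $A$ as above and $B:=G_{32}-G_{31}G_{11}^{-1}G_{12}$, set

$$\tilde R_n:=\frac1n\mathbf Y'(P_X-P_{X_1})\mathbf Y,\qquad \tilde d:=\boldsymbol\beta_2'A\boldsymbol\beta_2+2\boldsymbol\beta_3'B\boldsymbol\beta_2+\boldsymbol\beta_3'BA^{-1}B'\boldsymbol\beta_3 .$$

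**Theorem 2.** *Let Assumption 1 hold in model (5), with $Z$ in place of $X$.*

*(i) We have $E(\tilde R_n)\to\tilde d$.*

*(ii) If Assumptions 2–4 also hold with $Z$ in place of $X$, then $\sqrt n\,(\tilde R_n-\tilde d)\xrightarrow{\mathcal L}N(0,4\sigma^2\tilde d)$.*

## 3. Designs which change with the sample size

We return to model (1) and allow a new design matrix for each $n$. The weights $m_j$ may now depend on $n$, but Lemma 1 applies unchanged.

**Theorem 3.** *Let Assumptions 1–3 hold, so that the errors are i.i.d. and $\sqrt n\,\delta_n\to0$. Then (4) holds if and only if the errors are normal or*

$$\max_{j\le n}|m_j|=o(\sqrt n). \tag{6}$$

Condition (6) is satisfied, for instance, when the entries of both $X_1$ and $X_2$ are uniformly bounded. A bound on $X_2$ alone is not enough.

**Example 1.** Let $p=q=1$, $\beta_2=1$ and

$$X_1=(\sqrt n,1,\dots,1)',\qquad X_2=(0,1,\dots,1)'.$$

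Let the errors be independent and equal to $\pm1$ with probability $1/2$ each. Then

$$G=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad \delta_n=\frac2n,\qquad d(\beta_2)=\frac12,\qquad 2\mathbf m=(-\sqrt n,1,\dots,1)'.$$

All conditions listed in Theorem 1(ii) of Min et al. (2010) are met. However, $2\mathbf m'\boldsymbol\epsilon/\sqrt n$ has characteristic function

$$\cos(t)\cos^{n-1}(t/\sqrt n)\to\cos(t)\,e^{-t^2/2}.$$

The limit vanishes at $t=\pi/2$. By Lemma 1, the limit law of $\sqrt n\,(R_n-1/2)$ is therefore not normal.

**Remark 2.**

(i) The argument of Min et al. (2010) uses the weights $\mathbf b=2(P_X-P_{X_1})X_2\boldsymbol\beta_2$ and infers Lyapunov's condition from $\max_j|b_j|=O(n)$. That condition requires $\max_j|b_j|=o(\sqrt n)$. In Example 1 we have $b_1\sim-\sqrt n$.

(ii) The failure of normality under a dominant weight is well known for linear statistics; see Huber (1973) and, recently, Halkiewicz (2026, Proposition 2.1 and Corollary 2.2). The necessity part of Theorem 3 transfers that argument to $R_n$. It is not used for Theorems 1 and 2.

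## 4. Conclusions and discussion

Once $\boldsymbol\beta_1$ is chosen suitably, Theorem 1 requires only the expansion of one square, two expected squared norms, and a product of scalar characteristic functions. No variance of a quadratic form, bound on the entries of a projection matrix, or limit law for the LS estimator enters.

The rate condition cannot simply be dropped while centering at $d(\boldsymbol\beta_2)$. Indeed, identity (A.1) below contains the deterministic shift $\boldsymbol\gamma'(G_n-G)\boldsymbol\gamma$, which is multiplied by $\sqrt n$ in (4).

## Appendix A. Assumptions and proofs

**Assumption 2.** The errors are i.i.d., with a law that does not depend on $n$.

**Assumption 3.** $\sqrt n\,\delta_n\to0$.

**Assumption 4.** There is one sequence of vectors $\mathbf x_1,\mathbf x_2,\dots$ such that, for every $n$, the rows of $X$ are $\mathbf x_1',\dots,\mathbf x_n'$.

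**Proof of Lemma 1.** Since $(P_X-P_{X_1})X_1=0$, the statistic (2) does not depend on $\boldsymbol\beta_1$. Neither do $d(\boldsymbol\beta_2)$ and $\mathbf m$. We may therefore take $\boldsymbol\beta=\boldsymbol\gamma$, that is, $\mathbf Y=\mathbf m+\boldsymbol\epsilon$. As $P_X\mathbf m=\mathbf m$, we have

$$\|P_X\mathbf Y\|^2=n\boldsymbol\gamma'G_n\boldsymbol\gamma+2\mathbf m'\boldsymbol\epsilon+\|P_X\boldsymbol\epsilon\|^2 .$$

Hence, by (2) and (3),

$$R_n-d(\boldsymbol\beta_2)-\frac2n\mathbf m'\boldsymbol\epsilon=\boldsymbol\gamma'(G_n-G)\boldsymbol\gamma+\frac1n\|P_X\boldsymbol\epsilon\|^2-\frac1n\|P_{X_1}\mathbf Y\|^2. \tag{A.1}$$

The first term on the right is $O(\delta_n)$. An orthogonal projection $P$ satisfies $E\|P\boldsymbol\epsilon\|^2=\sigma^2\operatorname{tr}P$, so

$$E\|P_X\boldsymbol\epsilon\|^2=(p+q)\sigma^2,\qquad E\|P_{X_1}\mathbf Y\|^2=p\sigma^2+\|P_{X_1}\mathbf m\|^2 .$$

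Finally, $\mathbf u:=X_1'\mathbf m/n$ is the first block of $G_n\boldsymbol\gamma$, and is therefore $O(\delta_n)$ by (3). Since $(X_1'X_1/n)^{-1}\to G_{11}^{-1}$,

$$\frac1n\|P_{X_1}\mathbf m\|^2=\mathbf u'(X_1'X_1/n)^{-1}\mathbf u=O(\delta_n^2).$$

The triangle inequality in (A.1) gives the claim. □

**Proof of Theorem 1.** (i) This follows from Lemma 1, because $E(\mathbf m'\boldsymbol\epsilon)=0$.

(ii) Write $d=d(\boldsymbol\beta_2)$ and $S_n=\mathbf m'\boldsymbol\epsilon/\sqrt n$. Lemma 1 and Assumption 3 give

$$E\big|\sqrt n\,(R_n-d)-2S_n\big|\to0. \tag{A.2}$$

By Slutsky's lemma it suffices to show that $S_n\xrightarrow{\mathcal L}N(0,\sigma^2d)$.

The weights $m_j=\mathbf x_j'\boldsymbol\gamma$ do not depend on $n$, and $a_n:=n^{-1}\sum_{j\le n}m_j^2=\boldsymbol\gamma'G_n\boldsymbol\gamma\to d$. Thus

$$m_n^2/n=a_n-(1-1/n)\,a_{n-1}\to0 .$$

For every $\eta>0$ there is consequently a constant $C$ with $m_j^2\le C+\eta j$ for all $j$. This proves (6).

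The characteristic function of $\epsilon_1$ satisfies $\varphi(s)=1-\sigma^2s^2/2+o(s^2)$. Near zero we can therefore write $\varphi(s)=\exp\{-s^2h(s)\}$, where $h(s)\to h(0):=\sigma^2/2$ as $s\to0$. Fix $t\in\mathbb R$ and put $s_j=tm_j/\sqrt n$. Then $\max_{j\le n}|s_j|\to0$ by (6), and $\sum_{j\le n}s_j^2=t^2a_n\to t^2d$. Hence, for large $n$,

$$Ee^{itS_n}=\exp\Big\{-\sum_{j=1}^ns_j^2\,h(s_j)\Big\}\longrightarrow e^{-\sigma^2t^2d/2}. \tag{A.3}$$

Lévy's continuity theorem completes the proof. □

**Proof of Theorem 2.** Write

$$n\tilde R_n=\mathbf Y'(P_Z-P_{X_1})\mathbf Y-\mathbf Y'(P_Z-P_X)\mathbf Y .$$

Each term compares a sub-model with the correct model (5), so Lemma 1 applies to both. Denote the corresponding coefficient vectors by $\boldsymbol\gamma$ and $\tilde{\boldsymbol\gamma}$, and indicate blocks by subscripts. By their definition and (3),

$$\boldsymbol\gamma_2=\boldsymbol\beta_2,\qquad \boldsymbol\gamma_3=\tilde{\boldsymbol\gamma}_3=\boldsymbol\beta_3,\qquad (G\boldsymbol\gamma)_1=(G\tilde{\boldsymbol\gamma})_1=\mathbf 0,\qquad (G\tilde{\boldsymbol\gamma})_2=\mathbf 0 .$$

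The vector $\boldsymbol\theta:=\boldsymbol\gamma-\tilde{\boldsymbol\gamma}$ has $\boldsymbol\theta_3=\mathbf 0$. Thus $\boldsymbol\theta'G\tilde{\boldsymbol\gamma}=0$, and so $\boldsymbol\gamma'G\boldsymbol\gamma-\tilde{\boldsymbol\gamma}'G\tilde{\boldsymbol\gamma}=\boldsymbol\theta'G\boldsymbol\theta$. Subtracting the two expansions yields

$$E\Big|\tilde R_n-\boldsymbol\theta'G\boldsymbol\theta-\frac2n(Z\boldsymbol\theta)'\boldsymbol\epsilon\Big|=O\Big(\delta_n+\frac1n\Big).$$

The proof of Theorem 1, with $Z\boldsymbol\theta$ in place of $\mathbf m$, now gives both assertions with $\boldsymbol\theta'G\boldsymbol\theta$ in place of $\tilde d$.

It remains to identify this constant. If $(G\mathbf c)_1=\mathbf 0$, then eliminating $\mathbf c_1$ gives $(G\mathbf c)_2=A\mathbf c_2+B'\mathbf c_3$. We apply this to both sides of $(G\boldsymbol\theta)_2=(G\boldsymbol\gamma)_2$ and obtain $A\boldsymbol\theta_2=A\boldsymbol\beta_2+B'\boldsymbol\beta_3$. The Schur complement $A$ is positive definite, and so

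$$\boldsymbol\theta'G\boldsymbol\theta=\boldsymbol\theta_2'A\boldsymbol\theta_2=(A\boldsymbol\beta_2+B'\boldsymbol\beta_3)'A^{-1}(A\boldsymbol\beta_2+B'\boldsymbol\beta_3)=\tilde d. \qquad\square$$

**Proof of Theorem 3.** Relation (A.2) and the convergence $a_n\to d$ do not use Assumption 4. Hence (4) is equivalent to $S_n\xrightarrow{\mathcal L}N(0,\sigma^2d)$. Under (6) this follows from (A.3). For normal errors it follows from $S_n\sim N(0,\sigma^2a_n)$.

Conversely, suppose that (4) holds and (6) fails. Since $a_n$ is bounded, there are indices $j_n$ such that $m_{j_n}/\sqrt n\to c$ along a subsequence, for some finite $c\ne0$. The variables

$$T_n:=S_n-m_{j_n}\epsilon_{j_n}/\sqrt n$$

have bounded second moments, so along a further subsequence they converge in law to some $T$. As $T_n$ is independent of $\epsilon_{j_n}$, the law $N(0,\sigma^2d)$ is the convolution of the laws of $c\epsilon_1$ and $T$. Cramér's (1936) theorem states that if a sum of two independent random variables is normal, then so is each summand. Therefore $\epsilon_1$ is normal. □
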